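# Coded Caching Is Not Additive Over User Groups With Disjoint Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching with groups of users that request files from disjoint libraries, each containing at least as many files as its group has users. For identical groups and uncoded placement, Brunero and Elia showed that caching the files of another group is useless. This is the key step in their factor-2 optimality result for common and unique files. We show that the statement fails for unequal groups, and we determine by exactly how much. Under uncoded placement, serving the groups separately loses at most a factor $\rho=1.091769\ldots$, and this constant is best possible when cache sizes may depend on the group. Under the same restriction, a linear program gives the optimal worst-case load to within one file per group, and in some systems every optimal placement has each user cache only files that it can never request. Separation remains strictly suboptimal under arbitrary coded placement, already for two groups that differ only in library size. When common files are added, placement is uncoded, and every cache reserves the same space for them, the factor 2 becomes exactly $1+\rho$.

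## I. Introduction

A server often broadcasts to several audiences with no content in common, such as the subscribers of different services. The natural design gives each audience its own caching scheme and lets the schemes take turns on the channel.

For a single audience, the Maddah-Ali and Niesen (MAN) scheme [1] fills the caches so that each transmission serves several users. It is optimal under uncoded placement when there are at least as many files as users [2], [3]. Its gain comes from users caching what other users may request. We ask whether a user should ever do this for an audience with which it shares no file.

### A. Coded Caching With Heterogeneous User Profiles

In the model of Wang and Peleato [4], studied further in [5], identical groups of users request either *common* files or files *unique* to their group. Scheme 2 of [4] runs one MAN scheme for the common files and one inside each group. Brunero and Elia [6] proved that it is within a factor of 2 of optimal under uncoded placement, and proposed the study of more complex profiles. The central step of their converse is an additivity statement: for the unique files, $G$ groups need $G$ times the load of one group, even if users may cache the files of other groups.

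Caching undesired files is known to help when profiles overlap [5], [7], [8]. We know of no earlier example with disjoint profiles.

Two other models are related to ours. Sahraei and Gastpar [9] let every user request a file from each of several libraries, and proved that separation is optimal when the libraries have equally many files. In multi-level caching [10], the level from which a given user will request is unknown during placement. In our setting, each user has one library, which is known in advance.

### B. Main Contribution

We determine how far the additivity in [6] extends to unequal groups. A short example shows that it does not extend exactly.

**Example 1 (The swap scheme).** Two groups of $L$ users have libraries of $N_1$ and $N_2$ files. Split every file into $L$ equal parts. User $i$ of each group caches part $i$ of every file of the *other* group, so the cache sizes are $M_1=N_2/L$ and $M_2=N_1/L$. For each pair $(i,j)$, the server sends the XOR of

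- part $j$ of the file requested by user $i$ of group 1, and
- part $i$ of the file requested by user $j$ of group 2.

Every user decodes, and the load is $L$. For $N_1=2N_2$, two separate MAN schemes with the same caches need $(13L-11)/12$, which is larger as soon as $L\ge12$.

Our main result is the largest possible gain of this kind under uncoded placement. It is $3/2-1/\sqrt6$ for two groups and $\rho=1.091769\ldots$ for any number of groups. The genie-aided bound used in [6] orders the users. Our converse instead orders the *sets* of users, by the total price of their memory. The same converse determines the optimal load to within one file per group. We then show that additivity also fails for coded placement, and we find the constant that replaces the factor 2 of [6].

### C. Paper Outline

Section II describes the model and the known results that we use. Section III states the theorems. Sections IV and V prove the converse bounds and their tightness. Section VI treats coded placement, Section VII treats common files, and Section VIII concludes.

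### D. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Sets are calligraphic and vectors are bold. The $g$th unit vector is $\mathbf e_g$, and $\delta_{gh}$ is the Kronecker delta.

## II. System Model and Related Results

A server broadcasts without errors to $K$ users, partitioned into groups $\mathcal K_1,\dots,\mathcal K_G$ of sizes $K_1,\dots,K_G$. The group of user $k$ is $g(k)$. Group $g$ has its own library of $N_g\ge K_g$ files. All files are independent and consist of $B$ uniform bits. Each user of group $g$ has a cache of $M_gB$ bits, where $0\le M_g\le N_g$, and may fill it from any of the libraries. We put

$$c_g=N_g/K_g,\qquad t_g=K_gM_g/N_g .$$

After placement, each user requests one file from the library of its group. The server sends $RB$ bits, from which every user must recover its file with the help of its cache. We call $R$ the load.

**Definition 1.** A placement is *uncoded* if every cache holds a fixed subset of the bits of the files.

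We denote by $R^\star$ the optimal worst-case load under uncoded placement, and by $C^\star$ the optimal worst-case load under arbitrary placement. Delivery is unrestricted in both cases. We let $B\to\infty$, so subfile sizes need not be rounded. We write $C_g(M)$ for the optimal load of group $g$ alone, with cache size $M$ and arbitrary placement. This function is nonincreasing, and it is convex by memory sharing.

### A. An Existing Achievable Scheme

Let $f$ be the piecewise linear interpolation of $1/(t+1)$ at the nonnegative integers:

$$f(t)=\max_{m\in\mathbb Z^+}\frac{2m-t}{m(m+1)},\qquad t\ge0. \tag{1}$$

It is positive, convex and decreasing, and $f(t)\ge1/(t+1)$. With $K$ users, $N$ files and $t=KM/N$, the MAN scheme with memory sharing [1] has load

$$R_{\rm MAN}(K,t)=\big((K+1)f(t)-1\big)^+ .$$

Serving the groups separately therefore achieves

$$R_{\rm sep}=\sum_{g\in[G]}R_{\rm MAN}(K_g,t_g).$$

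For identical groups, the bound on unique files in [6, Sec. IV-B], followed by linear interpolation, gives $R^\star=R_{\rm sep}$.

### B. Existing Converse Bounds for Coded Placement

Section VI uses two bounds of Yu, Maddah-Ali and Avestimehr on the optimal load $C(M)$ of a single group with $K$ users and $N\ge K$ files. If $N\ge K(K+1)/2$, then [11, Theorem 2 and (21)]

$$C(M)\ge K-\frac{K(K+1)}{2}\cdot\frac MN. \tag{2}$$

For $m\in[K-1]$, let $p=\lfloor (N-1)/(K-m)\rfloor$ and $q=N-p(K-m)$. If $q+p(K-2m-1)/2\le0$, then [11, Theorem 4]

$$C(M)\ge\frac{2K-m+1}{m+1}-\frac{K(K+1)}{m(m+1)}\cdot\frac MN. \tag{3}$$

## III. Main Results

For $0<x\le1$, let $\varphi(x)=f(1/x-1)$. Define

$$\rho_G=\sup\sum_i\varphi(x_i),\qquad \rho=\sup_G\rho_G, \tag{4}$$

where the first supremum is over finite lists of positive numbers $x_i$ that have sum 1 and take at most $G$ distinct values. Our first result says that $\rho_G$ is exactly the largest loss from separation.

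**Theorem 1.** *For every system of Section II with $G$ groups, the optimal load under uncoded placement satisfies*

$$R_{\rm sep}/\rho_G\le R^\star\le R_{\rm sep}.$$

*For each $G$, no smaller constant can replace $\rho_G$. Moreover, $\rho_1=1$,*

$$\rho_2=\frac32-\frac1{\sqrt6}=1.091751\ldots,$$

*and $\rho=1.091769\ldots$ satisfies*

$$0\le\rho-\left(\frac{37}{12}-\sqrt2-\frac1{\sqrt3}\right)\le2\cdot10^{-7}.$$

The second result gives the load of each individual system. Let $\mathcal N$ be the set of nonzero integer vectors $\mathbf n$ with $0\le n_g\le K_g+1$ for all $g$. Let $P$ be the minimum of $\sum_{\mathbf n\in\mathcal N}z_{\mathbf n}$ over all $z_{\mathbf n}\ge0$ such that, for every $g$,

$$\sum_{\mathbf n}n_gz_{\mathbf n}=K_g,\qquad \sum_{\mathbf n}n_g(\mathbf c\cdot\mathbf n-c_g)z_{\mathbf n}\le K_gM_g. \tag{5}$$

This resembles the configuration program for bin packing [12]. A user of group $g$ is an item of size $c_g$, and the other items in its bin may have total size at most $M_g$ on average.

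**Theorem 2.** *For every system of Section II, the optimal load under uncoded placement satisfies $P-G\le R^\star\le P$.*

**Remark 1.** We also show that

$$R^\star\ge\sum_g\frac{K_g-t_g}{t_g+1}. \tag{6}$$

Thus separation is optimal under uncoded placement when every $t_g$ is an integer. The gain arises between the corner points of the MAN curves. It is hidden when $t_g$ is treated as continuous, as in [6], but it persists in arbitrarily large systems. By (6) and Theorem 2, $R^\star/P\to1$ when all $K_g$ and $N_g$ grow in proportion and the cache sizes stay fixed.

The next result shows that undesired content may have to fill the whole cache.

**Theorem 3.** *Let $G=2$, $K_1=K_2=L$, $M_1=N_2/L$ and $M_2=N_1/L$. Suppose that $r=N_1/N_2>1$ is at distance $\delta>0$ from the nearest integer, and that $L>(r+1)^3/\delta^2$. Then $R^\star=L$. In every uncoded placement that attains this load, each bit is cached by exactly one user, and that user belongs to the group that cannot request the bit.*

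The ratio $r$ can be arbitrarily close to 1, provided that $L$ is large enough. We now remove the restriction on placement.

**Theorem 4.** *Under arbitrary placement, the following hold.*

1. *If all groups have the same $K_g$, $N_g$ and $M_g$, then $C^\star=\sum_gC_g(M_g)$.*
2. *If $G=2$, $K_1=K_2=30$, $M_1=M_2=199$, $N_1=6000$ and $N_2=600$, then $C^\star<C_1(199)+C_2(199)$.*

Finally, add $N_{\rm c}\ge K$ common files, which any user may request, and give every user an additional memory $M_{\rm c}\le N_{\rm c}$ for them. Let $R^\star_{\rm split}$ be the optimal worst-case load over uncoded placements in which each user of group $g$ stores at most $M_{\rm c}B$ bits of common files and at most $M_gB$ bits of unique files, taken from any group. Scheme 2 uses a MAN scheme over all users for the common files and one inside each group for the unique files. It omits the XORs that serve nobody.

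**Theorem 5.** *The worst-case load of Scheme 2 is at most $(1+\rho)R^\star_{\rm split}$. No smaller constant is valid for all systems. The latter remains true if Scheme 2 may optimize its split by moving the same amount of memory between the two parts of every cache.*

**Remark 2.** For identical groups, symmetrization shows that a split shared by all users loses nothing, and the argument of [6] gives the factor 2. For unequal groups the shared split is an assumption. The systems that prove tightness in Theorems 1 and 5 have group-dependent cache sizes.

**Remark 3.** Equal caches still allow a gain. In Example 1 with $N_1=2N_2$, apply the swap scheme to half of each file and separate MAN schemes with $t_1=t_2=1$ to the other half. Every cache has size $3N_2/(2L)$ and the load is $L-1/2$, whereas $R_{\rm sep}=(25L-23)/24$.

## IV. Converse Bound Proofs

### A. Ordering the Sets of Users

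Fix an uncoded placement with worst-case load $R$, and fix prices $\lambda_1,\dots,\lambda_G\ge0$. The price of a set of users is $\lambda(\mathcal S)=\sum_{k\in\mathcal S}\lambda_{g(k)}$.

Let $\mathcal T_g$ be the set of users that cache a uniformly random bit of library $g$. Put $\Lambda_g=\lambda(\mathcal T_g)$ and $\nu_g=|\mathcal T_g\cap\mathcal K_g|$. Adding the memory constraints of all users, weighted by their prices, gives

$$\sum_gN_g\,\mathbb E[\Lambda_g]\le\sum_g\lambda_gK_gM_g. \tag{7}$$

**Lemma 1.** *Let $y_g:[\lambda_g,\infty)\to[0,\infty)$, for $g\in[G]$, be nonincreasing functions such that*

$$\sum_{k\in\mathcal S}y_{g(k)}(\lambda(\mathcal S))\le1\quad\text{for every nonempty }\mathcal S\subseteq[K]. \tag{8}$$

*Then*

$$R\ge\sum_g\mathbb E\big[(K_g-\nu_g)\,y_g(\Lambda_g+\lambda_g)\big]. \tag{9}$$

*Proof.* Fix a demand with distinct files, and let $X$ be the transmission. List the nonempty sets of users as $\mathcal S_1,\dots,\mathcal S_J$ in order of nondecreasing price.

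For $k\in\mathcal S_i$, let $W_{k,i}$ consist of the bits requested by user $k$ that are cached by exactly the users in $\mathcal S_i\setminus\{k\}$. Let $w_{k,i}B$ be their number. Put $Y_i=(W_{k,i})_{k\in\mathcal S_i}$, and let $U$ collect all remaining bits of the libraries. The variables $U,Y_1,\dots,Y_J$ are independent. Define

$$B\mu_i=H(Y_i)-H(Y_i\mid X,U,Y_{i+1},\dots,Y_J)\ge0 .$$

By the chain rule,

$$B\sum_i\mu_i=I(X;Y_1,\dots,Y_J\mid U)\le RB. \tag{10}$$

Fix a user $k$ and an index $j$. Let $\mathcal I=\{i\le j:k\in\mathcal S_i\}$ and $V=(U,Y_{j+1},\dots,Y_J)$. Split $Y_{\mathcal I}=(Y_i)_{i\in\mathcal I}$ into the part $D=(W_{k,i})_{i\in\mathcal I}$ requested by user $k$ and the rest $D'$.

A bit cached by user $k$ lies either in $U$ or in some $W_{k',i}$ with $k'\ne k$ and $k\in\mathcal S_i$. Hence $(V,D')$ determines the cache of user $k$, and $H(D\mid X,V,D')=0$.

In the definition of each $\mu_i$ with $i\in\mathcal I$, remove the conditioning on those $Y_{i'}$ with $i'\le j$ and $i'\notin\mathcal I$. This can only increase the conditional entropy. The chain rule then gives

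$$B\sum_{i\in\mathcal I}\mu_i\ \ge\ H(Y_{\mathcal I})-H(Y_{\mathcal I}\mid X,V)\ \ge\ H(Y_{\mathcal I})-H(D')\ =\ B\sum_{i\in\mathcal I}w_{k,i}.$$

So, along the sets that contain $k$, all partial sums of $\mu_i-w_{k,i}$ are nonnegative. The weights $y_{g(k)}(\lambda(\mathcal S_i))$ are nonnegative and nonincreasing along the same sets. Summation by parts yields

$$\sum_{i:\,k\in\mathcal S_i}y_{g(k)}(\lambda(\mathcal S_i))\,(\mu_i-w_{k,i})\ge0 .$$

Summing over $k$ and using (8) and (10), we obtain

$$R\ge\sum_k\sum_{i:\,k\in\mathcal S_i}y_{g(k)}(\lambda(\mathcal S_i))\,w_{k,i}.$$

Now average over all demands with distinct files. Each request is uniform over its library, so the average of $w_{k,i}$ is $\Pr[\mathcal T_{g(k)}=\mathcal S_i\setminus\{k\}]$. Exactly $K_g-\nu_g$ users of group $g$ lie outside $\mathcal T_g$, which gives (9). ∎

**Remark 4.** The proof uses only Shannon inequalities, so it falls within the linear programming framework for index coding of [13]. The averaging over demands follows [2], [3]. The genie-aided bound, with users ordered by independent exponential variables of rates $\lambda_{g(k)}$, gives the special case $y_g(z)=\lambda_g/z$. The sharp constant below comes from a different choice.

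### B. Lower Bounding $R^\star$ by $R_{\rm sep}/\rho_G$

Write $R_g(t)=R_{\rm MAN}(K_g,t)$. This function is convex on $[0,\infty)$ and strictly decreasing on $[0,K_g]$, with finitely many linear pieces. Hence there is $\beta_g>0$ such that

$$R_g(\tau)\ge R_g(t_g)-\beta_g(\tau-t_g)\quad\text{for all }\tau\ge0. \tag{11}$$

Choose

$$\lambda_g=\beta_g/N_g,\qquad y_g(z)=\varphi(\lambda_g/z)/\rho_G .$$

These functions are nonincreasing. For each $\mathcal S$, the numbers $\lambda_{g(k)}/\lambda(\mathcal S)$ with $k\in\mathcal S$ have sum 1 and take at most $G$ values. So (8) follows from (4).

Let $\tau_g=\Lambda_g/\lambda_g$. Since $\tau_g\ge\nu_g$, we have $(\nu_g+1)f(\tau_g)\le(\nu_g+1)f(\nu_g)=1$. Therefore

$$(K_g-\nu_g)f(\tau_g)\ge\big((K_g+1)f(\tau_g)-1\big)^+=R_g(\tau_g).$$

Applying (9), (11) and (7) in turn gives

$$\rho_GR\ \ge\ \sum_g\mathbb E[R_g(\tau_g)]\ \ge\ R_{\rm sep}-\sum_g\big(N_g\mathbb E[\Lambda_g]-\lambda_gK_gM_g\big)\ \ge\ R_{\rm sep}.$$

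This is the lower bound of Theorem 1.

To prove (6), repeat the argument with the convex decreasing function $(K_g-t)/(t+1)$ in place of $R_g$, and with $y_g(z)=\lambda_g/z$. The inequality needed is now $(K_g-\nu_g)/(\tau_g+1)\ge(K_g-\tau_g)/(\tau_g+1)$, which again follows from $\tau_g\ge\nu_g$.

### C. Lower Bounding $R^\star$ by $P-G$

The program (5) is feasible, since one can take $z_{\mathbf e_g}=K_g$ for every $g$. By linear programming duality, there are $v_g\in\mathbb R$ and $\lambda_g\ge0$ such that $P=\sum_gK_g(v_g-\lambda_gM_g)$ and

$$\sum_gn_g\big(v_g-\lambda_g(\mathbf c\cdot\mathbf n-c_g)\big)\le1\quad\text{for all }\mathbf n\in\mathcal N .$$

The subtracted term equals $(\boldsymbol\lambda\cdot\mathbf n)(\mathbf c\cdot\mathbf n)-\sum_gn_g\lambda_gc_g$, which is symmetric in $\boldsymbol\lambda$ and $\mathbf c$. The constraint can therefore be rewritten as

$$\sum_gn_g\big(v_g-c_g(\boldsymbol\lambda\cdot\mathbf n-\lambda_g)\big)\le1. \tag{12}$$

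Choose $y_g(z)=(v_g-c_g(z-\lambda_g))^+$. We claim that

$$\sum_gn_g\,y_g(\boldsymbol\lambda\cdot\mathbf n)\le1\quad\text{for all }\mathbf n\in\mathcal N. \tag{13}$$

Indeed, form $\mathbf n'$ by setting to zero each coordinate $g$ for which $y_g(\boldsymbol\lambda\cdot\mathbf n)=0$. If $\mathbf n'=\mathbf0$, the claim is trivial. Otherwise it follows from (12) for $\mathbf n'$, because $\boldsymbol\lambda\cdot\mathbf n'\le\boldsymbol\lambda\cdot\mathbf n$.

Call $(|\mathcal S\cap\mathcal K_g|)_{g\in[G]}$ the *type* of a set $\mathcal S$. Applied to the type of $\mathcal S$, inequality (13) is (8). Applied to the type of $\mathcal T_g$ plus $\mathbf e_g$, it gives $\nu_g\,y_g(\Lambda_g+\lambda_g)\le1$. So (9) and (7) yield

$$R\ \ge\ \sum_g\big(K_g\,\mathbb E[v_g-c_g\Lambda_g]-1\big)\ \ge\ \sum_gK_g(v_g-\lambda_gM_g)-G\ =\ P-G .$$

### D. Proof of Theorem 3

The swap scheme gives $R^\star\le L$. For the converse, take $\boldsymbol\lambda=(r,1)$ and $y_g(z)=\lambda_g/z$. Then (9) and (7) become

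$$R\ge\mathbb E\left[\frac{r(L-\nu_1)}{r+\Lambda_1}\right]+\mathbb E\left[\frac{L-\nu_2}{1+\Lambda_2}\right],\qquad r\,\mathbb E[\Lambda_1-1]+\mathbb E[\Lambda_2-r]\le0 .$$

In the terms proportional to $L$, substitute the identity

$$\frac1u=\frac1{r+1}-\frac{u-r-1}{(r+1)^2}+\frac{(u-r-1)^2}{(r+1)^2u}$$

with $u=r+\Lambda_1$ and $u=1+\Lambda_2$. The constant terms add up to $L$, and the linear terms have a nonnegative sum by the memory constraint. Thus

$$R-L\ge\mathbb E\left[\frac r{r+\Lambda_1}\left(\frac{L(\Lambda_1-1)^2}{(r+1)^2}-\nu_1\right)\right]+\mathbb E\left[\frac1{1+\Lambda_2}\left(\frac{L(\Lambda_2-r)^2}{(r+1)^2}-\nu_2\right)\right]. \tag{14}$$

A set of type $(a,b)$ has price $\Lambda=ra+b$. We examine the two expressions in large parentheses.

In the first, $\nu_1=a$. If $a=0$, the expression is zero for $b=1$ and positive otherwise. If $a\ge1$, then $\Lambda-1\ge a(r-1)\ge a\delta$, so it is positive by the assumption on $L$.

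In the second, $\nu_2=b$. If $b=0$, the expression is zero for $a=1$ and positive otherwise. If $a,b\ge1$, then $\Lambda-r\ge b$, so it is positive. If $a=0$ and $b\ge1$, then $|b-r|\ge\delta$ gives

$$b\le r+|b-r|\le(r+1)(b-r)^2/\delta^2,$$

so it is again positive.

Hence $R\ge L$. Equality forces $\mathcal T_1$ to have type $(0,1)$ and $\mathcal T_2$ to have type $(1,0)$ with probability one. ∎

## V. Achievability and Tightness Proofs

### A. Achieving the Load $P$

We use the XOR delivery of [1] with unequal subfile sizes, as is usual in heterogeneous systems (see, e.g., [14]). Let $\mathbf z$ satisfy (5). Assign to each $\mathbf n$ a portion of size $n_gz_{\mathbf n}/K_g$ of every file of library $g$. By (5), these portions partition the file.

Fix $\mathbf n$. If $n_g=K_g+1$, all users of group $g$ store the portions of their own library, and nobody else does. Let $\mathbf n'$ be $\mathbf n$ with these coordinates set to zero. Let $A=\prod_h\binom{K_h}{n'_h}$ be the number of sets of type $\mathbf n'$.

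*1) Placement phase.* For each $g$ with $n'_g\ge1$, split each portion of library $g$ equally among the sets of type $\mathbf n'-\mathbf e_g$. Each subfile is cached by the users of its set. There are $An_g/(K_g-n_g+1)\ge An_g/K_g$ such sets, so each subfile has size at most $z_{\mathbf n}/A$.

A user of group $h$ stores at most a fraction $(n_h-\delta_{gh})/K_h$ of each nonempty portion of library $g$. The memory that it spends on $\mathbf n$ is therefore at most

$$\sum_gc_gn_gz_{\mathbf n}\frac{n_h-\delta_{gh}}{K_h}=\frac{n_h(\mathbf c\cdot\mathbf n-c_h)z_{\mathbf n}}{K_h}.$$

By (5), the sum over $\mathbf n$ is at most $M_h$.

*2) Delivery phase.* For each set $\mathcal S$ of type $\mathbf n'$, the server sends the XOR, over $k\in\mathcal S$, of the subfile requested by $k$ and indexed by $\mathcal S\setminus\{k\}$. The subfiles are padded with zeros to size $z_{\mathbf n}/A$. Each member of $\mathcal S$ knows all terms except its own, so every user recovers its portion.

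The total load is at most $\sum_{\mathbf n}z_{\mathbf n}$. Together with Section IV-C, this proves Theorem 2. ∎

### B. Tightness of $\rho_G$

Take a list in (4) with $n_g$ entries equal to $x_g$, so that $\sum_gn_gx_g=1$. Since $\varphi$ is continuous, it suffices to consider rational $x_g$. Let $Q$ be a common denominator and let $\ell$ be a large integer. Set

$$K_g=\ell n_g,\qquad N_g=Qx_gK_g,\qquad M_g=Q(1-x_g). \tag{15}$$

Then $c_g=Qx_g\ge1$, $\mathbf c\cdot\mathbf n=Q$ and $t_g=1/x_g-1\le K_g$. The single weight $z_{\mathbf n}=\ell$ satisfies (5), so $R^\star\le\ell$. On the other hand,

$$R_{\rm sep}\ge\sum_g\big(K_gf(t_g)-1\big)\ge\ell\sum_gn_g\varphi(x_g)-G. \tag{16}$$

If the list has fewer than $G$ distinct values, add groups with $M_g=N_g$, which need no transmission. Letting $\ell\to\infty$ shows that $R_{\rm sep}/R^\star$ comes arbitrarily close to $\rho_G$.

### C. Evaluating the Constants

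Since $\varphi(1/n)=1/n$, we have $\rho_1=1$. For $m\ge1$, put

$$s_m=\frac1{\sqrt{m(m+1)}},\qquad \gamma_m=\frac1m+\frac1{m+1}-2s_m=s_m\left(\sqrt{4+s_m^2}-2\right)\le\frac{s_m^3}4 .$$

Then (1) can be rewritten as

$$\varphi(x)=x+\max_m\left(\gamma_m-\frac{(x-s_m)^2}{x}\right).$$

Given a list $(x_i)$ with sum 1, choose a maximizer $m_i$ for each entry, using the same one for equal entries. The Cauchy–Schwarz inequality gives

$$\sum_i\varphi(x_i)\le1+\Phi,\qquad \Phi=\sum_i\gamma_{m_i}-\Big(1-\sum_is_{m_i}\Big)^2 .$$

Conversely, for any list $(m_i)$, choosing $x_i$ proportional to $s_{m_i}$ gives $\sum_i\varphi(x_i)\ge1+\Phi$. It remains to maximize $\Phi$. We distinguish four cases.

1. *No $m_i$ equals 1.* With $u=\sum_is_{m_i}$, we have $\Phi\le u/24-(1-u)^2<0.05$.

2. *One entry is 1 and another is some $m\le2$.* Let $u$ be the sum of $s_{m_i}$ over the remaining entries. Then
$$\Phi\le\gamma_1+\gamma_m+u/8-(s_1+s_m-1+u)^2 .$$
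Since $s_1+s_m-1>1/16$, the right side decreases in $u$. At $u=0$ it equals $0$ for $m=1$, and $2/3-1/\sqrt3<0.09$ for $m=2$.

3. *One entry is 1 and all others are at least 4.* With $u$ the sum of $s_{m_i}$ over the others,
$$\Phi\le\gamma_1+\frac u{80}-(1-s_1-u)^2\le\gamma_1+\frac{1-s_1}{80}+\frac1{160^2}<0.09 .$$

4. *One entry is 1, another is 3, and the remaining ones are at least 3.* Let $u$ be the sum of $s_{m_i}$ over the remaining entries, and let $d=1-s_1-s_3=0.004218\ldots$. Each remaining $s_{m_i}$ is at most $\min(u,s_3)$, so
$$\Phi\le\gamma_1+\gamma_3+\frac{u\min(u,s_3)^2}{4}-(u-d)^2. \tag{17}$$
If $u\ge2d$, then $(u-d)^2\ge u^2/4$ and $\Phi\le\gamma_1+\gamma_3$. If $u<2d$, then $\Phi\le\gamma_1+\gamma_3+2d^3$.

We have

$$1+\gamma_1+\gamma_3=\frac{37}{12}-\sqrt2-\frac1{\sqrt3}=1.0917695\ldots$$

and $2d^3<2\cdot10^{-7}$. This proves the upper bound on $\rho$. The list $(s_1,s_3,d)$ proves the lower bound, because $\varphi(s_m)\ge s_m+\gamma_m$ and $\varphi(d)\ge d$.

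For $G=2$, the remaining entries in case 4 all equal 3, so $u=0$ or $u\ge s_3$. If $u\ge s_3$, the last two terms of (17) add up to $u(1/48+2d-u)-d^2<-d^2$. The list $(m_1,m_2)=(1,3)$ is therefore optimal, and

$$\rho_2=1+\gamma_1+\gamma_3-d^2=\frac32-\frac1{\sqrt6}.$$

This value is approached by the swap scheme with $N_1/N_2\to\sqrt6$ and $L\to\infty$. Theorem 1 is proved. ∎

## VI. Coded Placement Proof

### A. Identical Groups

We adapt the concatenation argument of [9]. Consider a scheme of load $R$ for $G$ identical groups. Concatenate the $n$th files of all libraries into one file of $GB$ bits, and merge the $j$th users of all groups into one user with $GM_1B$ bits of cache.

A demand of the merged system corresponds to the same demand repeated in every group. It is served with $RB$ bits, which is a load of $R/G$. Hence $R\ge GC_1(M_1)$. Separate schemes give the reverse inequality, which proves the first part of Theorem 4.

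### B. Two Libraries of Different Sizes

Take the parameters in the second part of Theorem 4. By (2),

$$C_1(M)\ge30-\frac{31M}{400}. \tag{18}$$

For group 2, apply (3) with $m=15$, so that $p=39$ and $q=15$. Its condition holds because $15-39/2<0$. We get

$$C_2(199)\ge C_2(200)\ge\frac{23}8-\frac{31}{24}=\frac{19}{12}. \tag{19}$$

The swap scheme has load 30 at $(M_1,M_2)=(20,200)$. At these cache sizes, separate schemes need at least $569/20+19/12=30+1/30$. It remains to make the caches equal.

Let $\varepsilon=1/180$. Apply the swap scheme to a fraction $\varepsilon$ of every file. On the rest, serve group 1 by the MAN scheme with cache size 200, whose load is $29/2$. Serve group 2 optimally with cache size $M'=199-\varepsilon/(1-\varepsilon)$. Every user then stores 199 files in total, and

$$C^\star\le30\varepsilon+(1-\varepsilon)\left(\frac{29}2+C_2(M')\right). \tag{20}$$

Since $199=20\varepsilon+200(1-\varepsilon)$, the linear bound (18) gives

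$$(1-\varepsilon)\frac{29}2\le C_1(199)-\frac{569}{20}\varepsilon .$$

Next, $C_2(100)\le R_{\rm MAN}(30,5)=25/6$. As $100<M'<199$, convexity and (19) give

$$C_2(M')-C_2(199)\le(199-M')\,\frac{25/6-19/12}{99}=\frac{31}{1188}\cdot\frac{\varepsilon}{1-\varepsilon}.$$

Using (19) once more,

$$(1-\varepsilon)C_2(M')\le C_2(199)-\frac{19}{12}\varepsilon+\frac{31}{1188}\varepsilon .$$

Substituting into (20), we conclude that

$$C^\star\le C_1(199)+C_2(199)-\varepsilon\left(\frac1{30}-\frac{31}{1188}\right).$$

The last parenthesis is positive, which proves Theorem 4. ∎

## VII. Order Optimality Proof

### A. The Upper Bound

Let $t_{\rm c}=KM_{\rm c}/N_{\rm c}$. The load of Scheme 2 is at most $R_{\rm MAN}(K,t_{\rm c})+R_{\rm sep}$.

Fix the unique files to zero and consider demands for common files only. Theorem 1 with $G=1$ gives $R^\star_{\rm split}\ge R_{\rm MAN}(K,t_{\rm c})$. Exchanging the roles of the two kinds of files gives $R^\star_{\rm split}\ge R_{\rm sep}/\rho$. As in [6], the two bounds combine, and the load of Scheme 2 is at most $(1+\rho)R^\star_{\rm split}$.

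### B. Tightness

Fix $\varepsilon>0$ and a rational list in (4) whose value exceeds $\rho-\varepsilon$. Multiply its entries by $1-\eta$, with $\eta>0$ rational and so small that the resulting entries still satisfy $\sum_{g=1}^Gn_g\varphi(x_g)>\rho-\varepsilon$. Append $n_0$ entries equal to $x_0=\eta/n_0$.

Build the system (15) with groups $0,1,\dots,G$. Write $n=\sum_{g=0}^Gn_g$, so that $K=\ell n$. Add $N_{\rm c}$ common files and set $M_{\rm c}=N_{\rm c}/\ell$, so that $t_{\rm c}=n$.

*1) A joint scheme of load $\ell$.* Place the unique files as in Section V-A, with $z_{\mathbf n}=\ell$. There is one XOR for each of the $A$ sets of type $\mathbf n$, and every member of the set has a term of size $\ell/A$ in it. Users that request unique files use their terms as before.

Split each common file equally among the sets $\mathcal T$ of type $\mathbf n$, and let the users in $\mathcal T$ cache the corresponding subfile. Each user stores a fraction $1/\ell$ of the common library, as required.

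Suppose that user $k$ of group $g$ requests a common file. Split each missing subfile, indexed by $\mathcal T\not\ni k$, into $n_g$ equal pieces labeled by the users $j\in\mathcal T\cap\mathcal K_g$. Send piece $j$ in the term of user $k$ in the XOR for $\mathcal S=(\mathcal T\setminus\{j\})\cup\{k\}$. All other members of $\mathcal S$ cache this piece.

Each term receives $K_g-n_g$ pieces of size $1/(An_g)$. Their total size is $(\ell-1)/A$, so they fit. Thus $R^\star_{\rm split}\le\ell$.

*2) The load of Scheme 2.* Let the users of group 0 request distinct common files, and let all other users request distinct unique files. Among the sets of users of any given positive size, a fraction at least $K_0/K=n_0/n$ meets group 0. If Scheme 2 moves an amount $\Delta$ of memory to the common part of every cache, its load is therefore at least

$$h(\Delta)=\frac{n_0}n\,R_{\rm MAN}\!\left(K,\,n+\frac{K\Delta}{N_{\rm c}}\right)+\sum_{g=1}^GR_{\rm MAN}\!\left(K_g,\,t_g-\frac{\Delta}{Qx_g}\right).$$

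As in (16),

$$h(0)\ge\frac{n_0(\ell-1)}{n+1}+\ell(\rho-\varepsilon)-G .$$

Choose first $n_0$ and then $\ell$ large enough that $h(0)\ge(1+\rho-2\varepsilon)\ell$. This does not restrict $Q$ or $N_{\rm c}$, which we now choose so that $\Delta=0$ minimizes the convex function $h$.

The integer $n$, with $0<n<K$, is a corner of the MAN curve. So the first term of $h$ has subdifferential $[-b_2/N_{\rm c},-b_1/N_{\rm c}]$ at zero, where $0<b_1<b_2$. The second term has a subgradient $b/Q$ with $b>0$. The numbers $b$, $b_1$ and $b_2$ do not depend on $Q$ or $N_{\rm c}$.

For a sufficiently large common denominator $Q$, the interval $[b_1Q/b,\,b_2Q/b]$ contains an integer $N_{\rm c}\ge K$. With this choice, zero is a subgradient of $h$ at $\Delta=0$. Scheme 2 therefore has load at least $(1+\rho-2\varepsilon)\ell$ for every split, which proves Theorem 5. ∎

## VIII. Conclusion

The additivity behind the converse of Brunero and Elia holds for identical groups even under coded placement, but it can fail when only the library sizes differ. Under uncoded placement, and with at least as many files as users in each group, we found the largest loss from separation and determined the optimal load to within one file per group. With common files and a split shared by all users, the worst-case gap of Scheme 2 is exactly $1+\rho$.

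Three questions remain open. We do not know the sharp constant when all caches are equal, nor how to remove the additive term in Theorem 2. For coded placement we proved only a small strict gain, and the largest possible gain is unknown.
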